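# Off-Policy Policy Optimization with Inexact State Distribution Correction: Sharp Horizon Exponents for Realizable Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

State distribution ratios can replace the exponentially large weights of trajectory importance sampling, but they are rarely known exactly. We determine what an inexact ratio is worth. The setting is batch selection of a policy from a finite class over horizon $H$. The behavior policy is known, action probability ratios are at most $K$, and the critic class contains the value function of every candidate. Bellman completeness is not assumed.

Suppose a ratio model matches the best candidate's state distribution ratio pointwise, with a multiplicative error that varies by at most a factor $\kappa$. Fix $\kappa>1$ and $K\ge2$, let the target error tend to zero at most polynomially fast in $H$, and let the weights and log class sizes be polynomially bounded. We prove that the minimax number of trajectories is
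$$\exp\Big((1+o(1))\sqrt{2H\,\Lambda(\kappa)\ln K}\Big),$$
where $\Lambda$ is explicit and $\Lambda(\kappa)\sim(\ln\kappa)^2/8$ as $\kappa\to1$. With independent transitions in place of trajectories, and $K\ge2\kappa$, the exponent is $H\Lambda(\kappa)$. With only an upper bound on the ratio, the number of trajectories is $K^{H/2}$ up to polynomial factors. A rough correction therefore reduces the exponent from order $H$ to order $\sqrt H$, and no algorithm can reduce it further.

## 1 INTRODUCTION

A policy learned from logged data will visit different states from the policy that produced the log. Importance sampling over whole trajectories accounts for this difference, at a variance that grows exponentially with the horizon. Reweighting each state by the ratio of its probabilities under the two policies avoids that growth (Liu et al., 2018).

Liu et al. (2019) brought this correction to batch policy optimization. They showed that Off-PAC (Degris et al., 2012), which omits it, can fail even with a perfect critic. They then proposed an actor-critic method, OPPOSD, that learns the ratio. Their convergence bound contains the mean squared error of the learned ratio, so it gives a stationary point when that error vanishes. Yet their motivating example is one of imperfect representation, and the ratio model will usually be imperfect too. This leaves a basic question: **how accurate must a state distribution correction be, and what does an inaccurate one buy?**

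We answer this question when the critic class is realizable and the action ratios are at most $K$. Call a correction $\kappa$-accurate if its multiplicative error varies by at most a factor $\kappa$ across states. The case of no correction is included, with $\kappa$ then measuring the mismatch itself. The standard arguments in this setting give bounds exponential in $H$. Trajectory importance sampling costs $K^H$, and changing measure at every step of fitted evaluation costs $\kappa^{O(H)}$.

The optimal exponents are governed by
$$\Lambda(\kappa)=A_\kappa-1-\ln A_\kappa,\qquad A_\kappa=\frac{\kappa\ln\kappa}{\kappa-1},\qquad \Lambda(1)=0. \tag{1}$$
The table gives the leading term of the logarithm of the minimax sample size. Here $\kappa>1$ and $K\ge2$ are fixed, the target error tends to zero, and the remaining parameters are polynomial in $H$.

| Knowledge of the ratio | Data | Logarithm of sample size |
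|---|---|---|
| upper bound only | trajectories | $\tfrac12H\ln K$ |
| $\kappa$-accurate, with $K\ge 2\kappa$ | independent transitions | $H\Lambda(\kappa)$ |
| $\kappa$-accurate | trajectories | $\sqrt{2H\Lambda(\kappa)\ln K}$ |

The underlying bounds are nonasymptotic. They also locate the boundary of polynomial sample complexity. For fixed $K\ge4$, it lies at $\ln\kappa\asymp(\ln H)/\sqrt H$ for trajectories and at $\ln\kappa\asymp\sqrt{(\ln H)/H}$ for transitions.

Two ideas give the upper bounds. First, we use the ratio only to test critics. The true critic passes under any weighting, so a wrong weighting introduces no bias. It only weakens the test, by a factor whose logarithm is of second order in $\ln\kappa$. Second, we use the ratio at about $\sqrt H$ checkpoints and bridge the gaps by importance sampling. The lower bound shows that both costs are unavoidable, with the same constants.

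**Related Work.** Minimax methods give polynomial guarantees when both the value and the ratio are realizable (Uehara et al., 2020; Jiang and Huang, 2020; Xie and Jiang, 2020; Zhu et al., 2023). Where they allow ratio misspecification, it enters as an additive term that does not shrink with the sample size. Efficient off-policy gradient estimators likewise rely on accurate nuisance estimates (Kallus and Uehara, 2020). Van der Laan and Kallus (2026) show that a realizable ratio alone suffices for evaluation, again with an additive approximation term.

Using the ratio to weight the critic goes back at least to Hallak and Mannor (2017) and Gelada and Bellemare (2019). It rests on the on-policy contraction of Tsitsiklis and Van Roy (1997). The closest positive result is that of van der Laan and Kallus (2025), who analyze occupancy-weighted fitted evaluation without completeness, including the effect of estimated weights. Our contribution is the optimal horizon exponent for errors of any fixed size.

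Our algorithm borrows pairwise comparison of critics from Xie and Jiang (2021), and pessimism over moment constraints from Jiang and Huang (2020) and Zanette and Wainwright (2022). Error propagation in $L_p$ appears in Munos (2007). Importance sampling over short windows appears in Yuan et al. (2021) and Hu and Wager (2023).

On the negative side, Foster et al. (2022) proved that realizability and an upper bound on the ratio do not suffice for batch learning. Jia et al. (2024) extended the hardness of evaluation to trajectory data. We use their devices of hiding a state variable behind a random labeling and of inserting steps at which the behavior policy redraws it. Our main lower bound shows that hardness persists when the ratio lies in $[1/\kappa,\kappa]$ for any fixed $\kappa>1$, and it identifies the exponent. Positive results for trajectories under linear realizability of *all* policies (Tkachuk et al., 2024; Zheng, 2026) require more of the critic. We require realizability only for the candidates.

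## 2 PRELIMINARIES

We work with an episodic MDP with horizon $H$, a measurable state space, finitely many actions and a fixed initial state $s_1$. Rewards are nonnegative and sum to at most one along every path. For a Markov policy $\pi$, let $d_h^\pi$ be the law of $s_h$ and $V_h^\pi$ the value function. The expected return is $R^\pi=V_1^\pi(s_1)$.

The behavior policy $\mu$ is Markov and known. We consider two kinds of data.

- **Trajectories:** $n$ independent episodes of $\mu$.
- **Transitions:** for each $h$, $n$ tuples $(s_h,a_h,r_h,s_{h+1})$ with $s_h\sim d_h^\mu$ and $a_h\sim\mu_h(\cdot|s_h)$. All tuples are independent.

The learner receives a finite policy class $\Pi$ and must output one of its members. It also receives a critic class $\mathcal V$ of sequences $f=(f_1,\dots,f_H)$ with values in $[0,1]$, where we set $f_{H+1}=0$. Let $N$ be the size of a smallest $1/n$-cover of $\mathcal V$ by its own members in the supremum norm. Finally, it receives a finite ratio class $\mathcal W$ of sequences $w=(w_1,\dots,w_H)$ with values in $[0,C]$.

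**Assumption 1.** *For a known $K\ge2$, every $\pi\in\Pi$ satisfies $\pi_h(a|s)\le K\mu_h(a|s)$ for all $h,s,a$, and $V^\pi\in\mathcal V$.*

The first condition ensures that the state distribution ratio $w_h^\pi=d_h^\pi/d_h^\mu$ exists.

**Definition 1.** *A sequence $w$ is a $\kappa$-accurate correction for $\pi$ if for each $h$ there is a constant $c_h\ge1$ such that*
$$c_h\,w_h^\pi\le w_h\le\kappa\,c_h\,w_h^\pi\qquad d_h^\mu\text{-almost everywhere.}$$

The constants $c_h$ need not be known, and $c_h\ge1$ is only a normalization. If $w_h^\pi$ itself varies by at most a factor $\kappa$ at each step, then the constant $w\equiv\kappa$ is $\kappa$-accurate. We will need an accurate correction only for the policy with which we compete.

## 3 A WEIGHTED BELLMAN TEST

**Testing a critic on a window.** A window $(h,k)$ consists of the steps $h,\dots,h+k-1$, where $h+k\le H+1$. Its importance weight and Bellman residual are
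$$\rho^\pi_{h,k}=\prod_{l=h}^{h+k-1}\frac{\pi_l(a_l|s_l)}{\mu_l(a_l|s_l)},\qquad e_{h,k}(f)=f_h(s_h)-\sum_{l=h}^{h+k-1}r_l-f_{h+k}(s_{h+k}).$$
With $\Delta=f-V^\pi$, the Bellman equation gives
$$\mathbb E_\mu[\rho^\pi_{h,k}\,e_{h,k}(f)\mid s_h]=\Delta_h(s_h)-\mathbb E_\pi[\Delta_{h+k}(s_{h+k})\mid s_h]. \tag{2}$$

Fix $p\ge2$ and let $\varphi(x)=|x|^{p-1}\operatorname{sign}(x)$. We test (2) against $w_h\,\varphi(f_h-f'_h)$ for all $f'\in\mathcal V$ and $w\in\mathcal W$. The true value function satisfies every such test. Any other critic must face the test with $f'=V^\pi$, which relates its error at step $h$ to its error at step $h+k$.

**The cost of one inexact reweighting.** Let $q=p/(p-1)$ and define
$$\Lambda_p(\kappa)=\sup_g\ p\ln\frac{(\mathbb E g^q)^{1/q}}{\mathbb E g},$$
where $g$ ranges over random variables with values in $[1,\kappa]$. This is the largest Rényi divergence of order $q$ between two laws whose likelihood ratio varies by at most a factor $\kappa$.

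**Lemma 1.** *The largest Kullback–Leibler divergence between two such laws is $\Lambda(\kappa)$. For $\kappa>1$ it is attained by $\mathrm{KL}(\mathrm{Ber}(\beta)\,\|\,\mathrm{Ber}(\alpha))$, where*
$$\alpha=\frac{A_\kappa-1}{\kappa-1},\qquad\beta=\frac{\kappa\alpha}{A_\kappa}.$$
*Moreover,*
$$\Lambda_2(\kappa)=\ln\frac{(\kappa+1)^2}{4\kappa}\le\frac{(\ln\kappa)^2}{4},\qquad \Lambda_p(\kappa)\le\Lambda(\kappa)+\frac{(\ln\kappa)^2}{8(p-1)}.$$

These constants are classical. The number $e^{\Lambda_2}$ is the Kantorovich constant and $e^{\Lambda}$ is the ratio of Specht (1960). The function $\Lambda$ also occurs in differential privacy (Dong et al., 2020). Appendix A includes a proof.

**Lemma 2.** *Let $U,U'$ be bounded random variables, let $c\le g\le\kappa c$ for a constant $c\ge1$, and let $b,\tau\ge0$. If*
$$(1-b)\,\mathbb E[g|U|^p]\le\mathbb E[g|U|^{p-1}|U'|]+\tau,$$
*then*
$$(1-pb)\,\mathbb E|U|^p\le e^{\Lambda_p(\kappa)}\,\mathbb E|U'|^p+p\tau.$$

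*Proof.* Put $X=\mathbb E|U|^p$ and $X'=\mathbb E|U'|^p$. We may assume $X>0$. Let $\widetilde{\mathbb E}$ be expectation under the law with density $|U|^p/X$, and let $\bar g=\widetilde{\mathbb E}g\ge1$. By Hölder's inequality and the definition of $\Lambda_p$,
$$\mathbb E[g|U|^{p-1}|U'|]\le(X\,\widetilde{\mathbb E}g^q)^{1/q}X'^{1/p}\le\bar g\,X^{1/q}(e^{\Lambda_p}X')^{1/p}.$$
Divide the hypothesis by $\bar g$ and apply Young's inequality. This gives
$$(1-b)X\le X/q+e^{\Lambda_p}X'/p+\tau,$$
which rearranges to the claim. ∎

Bounding $g$ by its extreme values would lose a factor $\kappa$. Lemma 2 loses less because the same $g$ appears on both sides of the hypothesis, and its mean cancels.

## 4 ALGORITHM: PESSIMISM WITH WEIGHTED BELLMAN TESTS

Write $\widehat{\mathbb E}$ for the sample average. With $D=f_h(s_h)-f'_h(s_h)$, define
$$S_{h,k}(\pi,f,f',w)=w_h(s_h)\,\rho^\pi_{h,k}\left(\varphi(D)\,e_{h,k}(f)-\frac{|D|^p}{4pH}\right).$$
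The subtracted term pays for the variance of the first. It lets the test detect disagreements confined to very rare states. For $\delta\in(0,1/2]$, set
$$L=\ln\frac{2H^2|\Pi||\mathcal W|N^2}{\delta},\qquad\tau_k=\frac{45\,pHCK^kL}{n}.$$

> **Algorithm 1**
>
> **Input:** data, $\mu,\Pi,\mathcal V,\mathcal W$, and parameters $p,\delta$.
>
> 1. Use all windows if the data are trajectories, and the windows of length one otherwise.
> 2. For each $\pi\in\Pi$, let $\mathcal V^\pi$ be the set of $f\in\mathcal V$ such that $\widehat{\mathbb E}S_{h,k}(\pi,f,f',w)\le\tau_k$ for all these windows, all $f'\in\mathcal V$ and all $w\in\mathcal W$.
> 3. Set $\widehat R^\pi=\inf_{f\in\mathcal V^\pi}f_1(s_1)$, or zero if $\mathcal V^\pi$ is empty.
> 4. Return $\hat\pi\in\arg\max_{\pi\in\Pi}\widehat R^\pi$.

The algorithm does not need to know $\kappa$, or which member of $\mathcal W$ is accurate. We make no claim that it is computationally efficient in general. Corollary 1 shows that, for evaluation with a convex critic class, weighted least squares can replace the tests.

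## 5 SAMPLE COMPLEXITY RESULTS

We begin with an example showing what happens without a pointwise accurate correction. We then give the guarantee for Algorithm 1 and the matching lower bound.

**A hard example for coverage alone.** The usual coverage condition bounds $w^\pi$ from above, and the usual measure of ratio error is the mean square. Neither prevents an exponent linear in $H$.

**Theorem 1.** *Let $K\ge2$ and $H\ge5$, and suppose the data are trajectories.*

*(a) Let $\xi\in(0,1]$ and $n\le K^{H/2-2}/8$. For every algorithm there is a problem satisfying Assumption 1, with $|\Pi|=|\mathcal V|=2$, on which the algorithm is $\xi/8$-suboptimal with probability at least $1/3$. In this problem both policies satisfy $w_h^\pi\le2$ and $\mathbb E_{d_h^\mu}(w_h^\pi-1)^2\le\xi$ for all $h$.*

*(b) Under Assumption 1, run Algorithm 1 with $p=2$ and $\mathcal W=\{w\equiv C\}$. With probability at least $1-\delta$, every $\pi^*\in\Pi$ with $w^{\pi^*}\le C$ satisfies*
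$$R^{\pi^*}-R^{\hat\pi}\le\sqrt{1440\,HCL\,K^{\lceil H/2\rceil}/n}.$$

In the example, the critics disagree late in the episode only on states that the behavior policy visits and the candidates do not. An accurate correction gives those states zero weight. Part (a) is proved in Appendix C and part (b) in Appendix B.

**Guarantee with an inexact correction.** Define
$$T_p=\begin{cases}\min\Big\{H\Lambda_p(\kappa),\ \sqrt{2H\Lambda_p(\kappa)\ln K}\Big\}&\text{for trajectories,}\\[2pt] H\Lambda_p(\kappa)&\text{for transitions.}\end{cases}$$

**Theorem 2.** *Let Assumption 1 hold and let $p\ge2$. With probability at least $1-\delta$, the following holds for all $\pi^*\in\Pi$ and $\kappa\ge1$ simultaneously. If $\mathcal W$ contains a $\kappa$-accurate correction for $\pi^*$, then Algorithm 1 satisfies*
$$R^{\pi^*}-R^{\hat\pi}\le\left(\frac{180\,p^2H^2CKL\;e^{T_p}}{n}\right)^{1/p}. \tag{3}$$

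The inaccuracy of the correction affects only the required sample size. Taking $p=2$ gives the rate $n^{-1/2}$. Larger $p$ gives a slower rate in $n$ and a better exponent in $H$. The proof is in Appendix B, along with that of the following corollary.

**Corollary 1.** *Let Assumption 1 hold with $\Pi=\{\pi\}$, and let $\mathcal W=\{w\}$ with $w$ being $\kappa$-accurate for a known $\kappa$. Suppose $\mathcal V$ is a product of compact convex classes, one for each step. Then at most $H$ weighted least-squares regressions produce an estimate of $R^\pi$ whose error is at most the right side of (3) with $p=2$, with probability at least $1-\delta$.*

This also gives policy gradients with no error floor from the ratio. Suppose $\theta\mapsto R^{\pi_\theta}$ has an $M$-Lipschitz gradient, and the corollary gives error $\varepsilon$ at two parameters a distance $2\sqrt{\varepsilon/M}$ apart. Their difference quotient then estimates the directional derivative within $2\sqrt{M\varepsilon}$.

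**A matching lower bound.** Let
$$T=\begin{cases}\sqrt{2H\Lambda(\kappa)\ln K}&\text{for trajectories,}\\ H\Lambda(\kappa)&\text{for transitions.}\end{cases}$$

**Theorem 3.** *Let $\kappa>1$, $K\ge2$ and $t\in(0,1/2)$. For transitions, assume also $K\ge2\kappa$. Suppose*
$$1\le n\le\frac{e^{(1-2t)T}}{4H(\kappa K)^3},\qquad\text{and put}\qquad\varepsilon_0=\frac{t^2\kappa\,\Lambda(\kappa)^2}{(\kappa-1)^2\ln\kappa}.$$
*For every algorithm there is a problem satisfying Assumption 1, with $|\Pi|=|\mathcal V|=2$, on which the algorithm is $2\varepsilon_0$-suboptimal with probability at least $1/3$. In this problem the constant $w\equiv\kappa$ is $\kappa$-accurate for both policies.*

The proof is in Appendix D. The two policies are the endpoints of a family $\pi_\theta$, $\theta\in[-1,1]$. All its value functions lie on the segment joining the two critics, and its return is $1/2\pm\varepsilon_0\theta$. The same sample size is therefore needed just to find the sign of the policy gradient. As $\kappa\to1$ we have $\varepsilon_0\sim t^2(\ln\kappa)/64$, so the difficulty begins at an accuracy proportional to the ratio error.

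**Corollary 2.** *Fix $\kappa$ and $K$ as in Theorem 3. Let $\varepsilon_H\to0$, $C_H\ge\kappa$ and $M_H\ge2$, where $1/\varepsilon_H$, $C_H$ and $\ln M_H$ are bounded by polynomials in $H$. Consider the problems that satisfy Assumption 1, have $C\le C_H$ and $|\Pi|,|\mathcal V|,|\mathcal W|\le M_H$, and in which $\mathcal W$ contains a $\kappa$-accurate correction for a best policy in $\Pi$. Let $n_H^*$ be the least sample size at which some algorithm is $\varepsilon_H$-optimal in $\Pi$ with probability $3/4$ on all of them. Then*
$$\ln n_H^*=(1+o(1))\,T\qquad\text{as }H\to\infty.$$

*Proof.* Take $p=\max\{2,H^{1/4}\}$ in Theorem 2. Lemma 1 gives $T_p\le(1+o(1))T$. The other factors add $O(H^{1/4}\ln H)=o(T)$ to $\ln n$. Conversely, for each fixed $t$ we eventually have $\varepsilon_H<2\varepsilon_0$, so Theorem 3 gives $\liminf(\ln n_H^*)/T\ge1-2t$. Now let $t\to0$. ∎

**How accurate is accurate enough?** Fix $K\ge4$ and let $\kappa\le2$ depend on $H$. Theorem 2 with $p=2$ gives a polynomial sample size when
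$$\ln\kappa=O\!\left(\frac{\ln H}{\sqrt H}\right)\ \text{for trajectories},\qquad\ln\kappa=O\!\left(\sqrt{\frac{\ln H}{H}}\right)\ \text{for transitions}.$$
For $\kappa\in(1,2]$ we have $\Lambda(\kappa)\asymp(\ln\kappa)^2$. If $\ln\kappa$ exceeds the relevant scale by a factor tending to infinity, Theorem 3 with $t=1/4$ therefore requires superpolynomially many samples at an accuracy of order $\ln\kappa$. Both thresholds are tight in order.

## 6 DISCUSSION

We have determined the horizon exponent of batch policy optimization with a realizable critic class and a pointwise inexact state distribution correction. The results support the emphasis that Liu et al. (2019) placed on this correction. Even one that is wrong by a large constant factor lowers the exponent from order $H$ to order $\sqrt H$.

They also suggest how to use it. An inexact ratio that multiplies the actor's gradient creates bias, whereas one that weights a realizable critic only raises the required sample size. Keeping trajectories intact matters as well, since independent transitions give an exponent linear in $H$ when $K\ge2\kappa$.

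Several questions remain. We assume exact realizability of the critic and do not treat its misspecification. Our optimization algorithm searches over $\Pi$, and our lower bounds concern algorithms that return a member of $\Pi$. We have not determined the exponent for transitions when $K<2\kappa$, or its analogue for discounted problems.

## References

Degris, T., White, M., and Sutton, R. S. (2012). Off-policy actor-critic. *ICML*.

Dong, J., Durfee, D., and Rogers, R. (2020). Optimal differential privacy composition for exponential mechanisms. *ICML*.

Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.

Gelada, C. and Bellemare, M. G. (2019). Off-policy deep reinforcement learning by bootstrapping the covariate shift. *AAAI*.

Hallak, A. and Mannor, S. (2017). Consistent on-line off-policy evaluation. *ICML*.

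Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*.

Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*.

Jiang, N. and Huang, J. (2020). Minimax value interval for off-policy evaluation and policy optimization. *NeurIPS*.

Kallus, N. and Uehara, M. (2020). Statistically efficient off-policy policy gradients. *ICML*.

Liu, Q., Li, L., Tang, Z., and Zhou, D. (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*.

Liu, Y., Swaminathan, A., Agarwal, A., and Brunskill, E. (2019). Off-policy policy gradient with state distribution correction. *UAI*. arXiv:1904.08473.

Munos, R. (2007). Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization*.

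Specht, W. (1960). Zur Theorie der elementaren Mittel. *Mathematische Zeitschrift*.

Tkachuk, V., Weisz, G., and Szepesvári, C. (2024). Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. *NeurIPS*.

Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*.

Uehara, M., Huang, J., and Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.

van der Laan, L. and Kallus, N. (2025). Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.

van der Laan, L. and Kallus, N. (2026). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.

Xie, T. and Jiang, N. (2020). Q* approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*.

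Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*.

Yuan, C., Chandak, Y., Giguere, S., Thomas, P. S., and Niekum, S. (2021). SOPE: Spectrum of off-policy estimators. *NeurIPS*.

Zanette, A. and Wainwright, M. J. (2022). Bellman residual orthogonalization for offline reinforcement learning. *NeurIPS*.

Zheng, Z. (2026). Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423.

Zhu, H., Rashidinejad, P., and Jiao, J. (2023). Importance weighted actor-critic for optimal conservative offline reinforcement learning. *NeurIPS*.

## A Proof of Lemma 1

The case $\kappa=1$ is trivial. Otherwise write $A=A_\kappa$, which lies in $(1,\kappa)$. Let $g\in[1,\kappa]$ have mean $\bar g$ under a law $P$, and let $Q$ have density $g/\bar g$ with respect to $P$.

Convexity gives $g\ln g\le A(g-1)$, with equality at $g\in\{1,\kappa\}$. Hence
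$$\mathrm{KL}(Q\|P)=\frac{\mathbb E_P[g\ln g]}{\bar g}-\ln\bar g\le A\Big(1-\frac1{\bar g}\Big)-\ln\bar g\le A-1-\ln A.$$
Equality holds when $g\in\{1,\kappa\}$ and $\bar g=A$. This is the stated Bernoulli pair.

Next, $g^2\le(\kappa+1)g-\kappa$, so
$$\frac{\mathbb E_Pg^2}{\bar g^2}\le\frac{(\kappa+1)\bar g-\kappa}{\bar g^2}\le\frac{(\kappa+1)^2}{4\kappa}.$$
Equality holds when $g\in\{1,\kappa\}$ and $\bar g=2\kappa/(\kappa+1)$. The right side equals $\cosh^2(\tfrac12\ln\kappa)$, which is at most $e^{(\ln\kappa)^2/4}$.

Finally, $Y=\ln(g/\bar g)$ lies in an interval of length $\ln\kappa$. Hoeffding's lemma gives
$$p\ln\frac{(\mathbb E_Pg^q)^{1/q}}{\bar g}=(p-1)\ln\mathbb E_Q\,e^{Y/(p-1)}\le\mathrm{KL}(Q\|P)+\frac{(\ln\kappa)^2}{8(p-1)}.\qquad∎$$

## B Proofs of the Upper Bounds

Throughout this appendix, $\zeta=1/(4pH)$.

**Lemma 3.** *With probability at least $1-\delta$, for every window used by the algorithm and all $\pi,f,f',w$,*
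$$\big|(\widehat{\mathbb E}-\mathbb E_\mu)S_{h,k}(\pi,f,f',w)\big|\le\zeta\,\mathbb E_\mu[w_h|D|^p]+\tau_k. \tag{4}$$

*Proof.* Fix the arguments and put $B=CK^k$. Since $|e_{h,k}|\le2$ and $|D|\le1$,
$$|S|\le3w_h\rho^\pi_{h,k}|D|^{p-1}\le3B.$$
Since $2p-2\ge p$ and $\mathbb E_\mu[\rho^\pi_{h,k}|s_h]=1$, we also have $\mathbb E_\mu S^2\le9B\,\mathbb E_\mu[w_h|D|^p]$.

Let $\lambda=\zeta/(9B)$, so that $|\lambda S|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ and Markov's inequality show that, with probability at least $1-2e^{-L}$,
$$|(\widehat{\mathbb E}-\mathbb E_\mu)S|\le\lambda\,\mathbb E_\mu S^2+\frac L{\lambda n}\le\zeta\,\mathbb E_\mu[w_h|D|^p]+\frac{36pHBL}n.$$
Take a union bound over the at most $H^2$ windows, over $\Pi$ and $\mathcal W$, and over pairs from the cover.

Moving $f$ and $f'$ to their cover points changes $D$ and $e_{h,k}$ by at most $2/n$ each. The function $\varphi$ is $(p-1)$-Lipschitz on $[-1,1]$, so $S$ changes by at most $4pB/n$. The term $\zeta\,\mathbb E_\mu[w_h|D|^p]$ changes by at most $C/(2n)$. The total extra error is at most $9pB/n$. Since $L\ge1$, this proves (4). ∎

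**Proof of Theorem 2.** We work on the event of Lemma 3.

*Step 1: the true critic is accepted.* For $f=V^\pi$, identity (2) gives $\mathbb E_\mu S=-\zeta\,\mathbb E_\mu[w_h|D|^p]$. By (4), $\widehat{\mathbb E}S\le\tau_k$. Thus $V^\pi\in\mathcal V^\pi$ and $\widehat R^\pi\le R^\pi$ for all $\pi\in\Pi$. It follows that
$$R^{\pi^*}-R^{\hat\pi}\le R^{\pi^*}-\widehat R^{\pi^*}\le\sup_{f\in\mathcal V^{\pi^*}}|f_1(s_1)-R^{\pi^*}|. \tag{5}$$

*Step 2: one window.* Write $\pi=\pi^*$ and $\Delta=f-V^\pi$, and set $X_h=\mathbb E_{d_h^\pi}|\Delta_h|^p$. Suppose $f$ passes the test on window $(h,k)$ with $f'=V^\pi$ and weight $w$. Put
$$U=\Delta_h(s_h),\qquad U'=\mathbb E_\pi[\Delta_{h+k}(s_{h+k})\mid s_h].$$
By (2) and (4),
$$(1-2\zeta)\,\mathbb E_\mu[w_h|U|^p]\le\mathbb E_\mu[w_h|U|^{p-1}|U'|]+2\tau_k. \tag{6}$$
If $w$ is $\kappa$-accurate, then $w_hd_h^\mu=g\,d_h^\pi$ with $c_h\le g\le\kappa c_h$. Jensen's inequality gives $\mathbb E_{d_h^\pi}|U'|^p\le X_{h+k}$. Lemma 2, applied under $d_h^\pi$, now yields
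$$\Big(1-\frac1{2H}\Big)X_h\le e^{\Lambda_p}X_{h+k}+2p\tau_k. \tag{7}$$

*Step 3: chaining.* Partition the episode into consecutive windows of lengths $k_0,\dots,k_{m-1}$. We have $X_{H+1}=0$, and $(1-\frac1{2H})^{-m}\le2$ because $m\le H$. Iterating (7) gives
$$|f_1(s_1)-R^\pi|^p=X_1\le\frac{180\,p^2HCL}{n}\sum_{i=0}^{m-1}e^{i\Lambda_p}K^{k_i}. \tag{8}$$

*Step 4: choosing the windows.* With all $k_i=1$, the sum in (8) is at most $HKe^{H\Lambda_p}$. This settles the case of transitions, and also the case $\Lambda_p=0$.

For trajectories with $\Lambda_p>0$, let $T'=\sqrt{2H\Lambda_p\ln K}$ and take
$$k_i=\left\lceil\frac{T'-i\Lambda_p}{\ln K}\right\rceil\qquad\text{for }0\le i<T'/\Lambda_p.$$
These lengths sum to at least
$$\frac1{\ln K}\int_0^{T'/\Lambda_p}(T'-x\Lambda_p)\,dx=H.$$
Stop when the episode is covered, shortening the last window if necessary. Each term of the sum in (8) is then at most $Ke^{T'}$, and there are at most $H$ terms. Using the better of the two partitions in (5) proves (3). ∎

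**Proof of Corollary 1.** Take the partition from Step 4 with $p=2$. Going backward through its windows $(h,k)$, choose $f_h$ to minimize $\widehat{\mathbb E}[w_h\rho^\pi_{h,k}e_{h,k}(f)^2]$, with $f_{h+k}$ already fixed. Choose the other coordinates of $f$ arbitrarily.

The class is convex and contains $V_h^\pi$, so first-order optimality gives
$$\widehat{\mathbb E}\big[w_h\rho^\pi_{h,k}\,(f_h-V_h^\pi)(s_h)\,e_{h,k}(f)\big]\le0.$$
Thus $f$ passes every test used in Steps 2 and 3, and (8) applies to the estimate $f_1(s_1)$. ∎

**Proof of Theorem 1(b).** Use two windows, of lengths $\lfloor H/2\rfloor$ and $\lceil H/2\rceil$. The first starts at the fixed state $s_1$, so $g$ is constant and (7) holds with $\Lambda_p$ replaced by zero. On the second, $U'=0$ and $Cd_h^\mu\ge d_h^{\pi^*}$, so (6) implies the same inequality. Hence (8) holds with the sum bounded by $2K^{\lceil H/2\rceil}$. Combining this with (5) completes the proof. ∎

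## C Details of the Hard Example

Both lower bounds use a pair of finite MDPs $M_\sigma$, $\sigma\in\{\pm1\}$, that differ only in their rewards. A state has a visible part, and at some steps after the first it also has a bit $z$. The behavior policy and the classes $\Pi,\mathcal V,\mathcal W$ depend only on the visible part and do not depend on $\sigma$. If a construction uses fewer than $H$ steps, we append steps with a single state, a single action and no reward.

The following standard device hides $z$ inside a fully observed MDP (Foster et al., 2022; Jia et al., 2024).

**Lemma 4.** *Suppose that, after the bits $z$ are erased, the laws of the data under $M_+$ and $M_-$ are within total variation distance $1/4$. Then for every rule that guesses $\sigma$ there are a sign $\sigma$ and an MDP on which the rule errs with probability at least $1/3$. For policies that depend only on the visible part, this MDP has the same values and state distribution ratios as $M_\sigma$.*

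*Proof.* At each step, split the tags $\{1,\dots,2Z\}$ into two halves labeled $0$ and $1$. Replace the bit $z$ by a fresh uniform tag from the half labeled $z$. For each choice of splits this is an MDP, and values and ratios are preserved.

Now draw the splits independently and uniformly. The data contain at most $2n$ tags per step. Conditional on the original data, including the bits, a tag repeats within some step with probability at most $2Hn^2/Z$. If none repeats, symmetry makes the tags a uniformly random list of distinct values at each step, whatever the bits are.

The two averaged data laws are therefore within $1/4+4Hn^2/Z$, which is at most $1/3$ for large $Z$. The error probability averaged over $\sigma$ and the splits is then at least $1/3$, and some fixed choice attains this. ∎

**Proof of Theorem 1(a).** The actions are $\pm1$. Let $j=\lfloor(H-3)/2\rfloor\ge H/2-2$. An episode proceeds as follows.

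1. With probability $\xi$, the first step leads to an active state with $z=0$. Otherwise it leads to an idle state that never pays a reward. Activity is visible.
2. For $j$ waiting steps, action $+1$ keeps $z$ and action $-1$ redraws it uniformly.
3. The next step replaces $z$ by a visible bit $x$. If $z=0$ then $x=0$, and if $z=1$ then $x$ is uniform. Action $a$ pays $1/2$ with probability $(1+a\sigma G(z,x))/2$, where $G(0,0)=\frac14$, $G(1,0)=-\frac12$ and $G(1,1)=0$.
4. For $j$ further waiting steps, action $+1$ keeps $x$ and action $-1$ sets it to zero.
5. At the last step, action $a$ pays $1/2$ with probability $(1+a\sigma x)/2$.

All other rewards are zero. The behavior policy plays $+1$ with probability $1/K$ at waiting steps and is uniform elsewhere. For $\theta=\pm1$, the policy $\pi_\theta$ plays $+1$ at waiting steps and $\theta$ elsewhere.

*Realizability.* After stage 3, the value of an active state is $\frac14+\frac{\theta\sigma x}4$. For both values of $z$ we have $\mathbb E[G+x\mid z]=\frac14$. So in stages 2 and 3 the value is $\frac12+\frac{\theta\sigma}{16}$, which does not depend on $z$. Two critics, indexed by $\theta\sigma$, therefore suffice. The wrong policy loses $\xi/8$.

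*Ratios.* In an active episode, $\pi_\theta$ always has $z=0$ and then $x=0$. Under $\mu$, each of these values has conditional probability at least $1/2$ at every step. The ratio thus lies in $[0,2]$ on active states, which have mass $\xi$, and equals one elsewhere. This gives both stated bounds.

*Indistinguishability.* Except with probability $2K^{-j}$, the behavior policy plays $-1$ at least once in each waiting stage. In that case $z$ is uniform at stage 3, which gives $\mathbb E[G\mid x]=0$, and $x=0$ at stage 5. Given the visible states and actions, the two rewards are then independent fair coins under either sign.

The erased data laws are therefore within $2nK^{-j}\le1/4$. Lemma 4 completes the proof. ∎

## D Proof of Theorem 3

The two critics will disagree in proportion to a visible stake $y$. A hidden bit drives the stake. In almost all logged episodes this bit has been redrawn from a law under which the stake has no drift. Under the candidate policies it has a slightly different law, which drives the stake to zero. Write $\Lambda=\Lambda(\kappa)$, and let $m\ge1$ be an integer chosen below.

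### D.1 The stake and the rewards

Take $\alpha<\beta$ from Lemma 1. Their odds ratio is $\kappa$. Consequently, the likelihood ratio of any two Bernoulli laws with parameters in $[\alpha,\beta]$ varies by at most a factor $\kappa$ and lies in $[1/\kappa,\kappa]$. In particular, $\Lambda\le\ln\kappa$.

Let $\chi=(\kappa-1)^2/(4\kappa)$. Lemma 1 gives
$$\Lambda\le\chi^2(\mathrm{Ber}(\beta)\,\|\,\mathrm{Ber}(\alpha))\le\chi.$$
Set
$$\eta=\frac{t\Lambda}{\chi}\le t,\qquad\alpha'=(1-\eta)\alpha+\eta\beta,\qquad I=\mathrm{KL}(\mathrm{Ber}(\beta)\,\|\,\mathrm{Ber}(\alpha')).$$
As a function of $\eta$, the divergence $I$ is convex. At zero it equals $\Lambda$, and its derivative is minus the chi-square divergence above. Hence $I\ge\Lambda-\eta\chi=(1-t)\Lambda$.

The stake starts at $y_0=tm\Lambda/\ln\kappa\le m/2$. A bit $x$ updates it to
$$F(y,x)=y+\ell(y)(x-\beta),\qquad\ell(y)=\min\{1,y/\beta\}.$$
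Over $m$ updates the stake stays in $[0,3m/2]$, and zero is absorbing.

Suppose $x_1,\dots,x_m$ are independent $\mathrm{Ber}(\alpha')$ variables and $y_i=F(y_{i-1},x_i)$. An upward move is at most $1-\beta$. A downward move is exactly $\beta$ unless it reaches zero. Thus $y_i>0$ implies $y_0+\sum_{l\le i}(x_l-\beta)>0$.

Let $\lambda\in(0,\ln\kappa]$ be the log odds ratio of $\beta$ to $\alpha'$. The log likelihood ratio of the two Bernoulli laws at $x$ is $I+\lambda(x-\beta)$, so $\mathbb Ee^{\lambda(x_l-\beta)}=e^{-I}$. Markov's inequality gives
$$\Pr(y_i>0)\le e^{\lambda y_0-iI}\le e^{(2tm-i)\Lambda},\qquad0\le i\le m. \tag{9}$$

Rewards are paid at $m$ *settlement steps* and one *final step*. At a settlement step with state $(y,z)$ and action $a=\pm1$, a visible bit $x$ is drawn. It equals $z$ with probability $c=1-\eta$, and otherwise it is a fresh $\mathrm{Ber}(\beta)$ variable. The reward is $1/(2m)$ with probability
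$$\frac{1+a\sigma\eta\,\ell(y)\,G(z,x)}2,\qquad G(z,x)=-\frac{c}{1-c^2}\big[(z-\beta)-c(x-\beta)\big],$$
and zero otherwise. This is a valid probability because $|G|\le1/\eta$.

We have $\mathbb E[x-\beta\mid z]=c(z-\beta)$. If $z\sim\mathrm{Ber}(\beta)$, the pair $(z,x)$ is exchangeable, so also $\mathbb E[z-\beta\mid x]=c(x-\beta)$. These facts give two identities:
$$\mathbb E[G+(x-\beta)\mid z]=0\quad\text{for both values of }z, \tag{10}$$
$$\mathbb E[G\mid x]=0\quad\text{when }z\sim\mathrm{Ber}(\beta). \tag{11}$$
The first will give realizability, and the second will hide $\sigma$.

At the final step, action $a$ pays $1/2$ with probability $(1+a\sigma\eta y/m)/2$. The total reward of an episode is at most one.

### D.2 Trajectories

**The MDP.** The actions are $\pm1$. Let
$$J=\left\lceil\frac{\ln\kappa}{\ln K}\right\rceil,\qquad j_i=\left\lceil\frac{(m-i+1)\Lambda}{\ln K}\right\rceil.$$
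An episode consists of an opening step, $m$ blocks and the final step. On entry to block $i$, a fresh hidden bit $z\sim\mathrm{Ber}(\alpha)$ is drawn, whatever the previous action. The block has three parts.

1. For $j_i$ *waiting steps*, action $+1$ keeps $z$ and action $-1$ redraws it from $\mathrm{Ber}(\beta)$.
2. A settlement step produces $x$ and discards $z$.
3. For $J$ *balancing steps*, action $+1$ keeps $x$ and action $-1$ redraws it from a law $Q_i$ defined below. On leaving the last of these steps, $y$ becomes $F(y,x)$ and $x$ is discarded.

At waiting and balancing steps, $\mu$ plays $+1$ with probability $1/K$, and $\pi_\theta$ always plays $+1$. At the other steps, $\mu$ is uniform and $\pi_\theta$ plays $+1$ with probability $(1+\theta)/2$. Hence $\pi_\theta\le K\mu$ for all $\theta\in[-1,1]$. We take $\Pi=\{\pi_{-1},\pi_1\}$.

Under $\mu$, the law of $x$ just after settlement $i$ is
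$$P_i=K^{-j_i}\,\mathrm{Ber}(\alpha')+(1-K^{-j_i})\,\mathrm{Ber}(\beta).$$
Define
$$Q_i=\frac{\mathrm{Ber}(\alpha')-K^{-J}P_i}{1-K^{-J}}.$$
This is a probability law because $P_i\le\kappa\,\mathrm{Ber}(\alpha')$ and $K^J\ge\kappa$.

**Ratios.** After $l\le J$ balancing steps under $\mu$, the law of $x$ is
$$K^{-l}P_i+(1-K^{-l})Q_i=\mathrm{Ber}(\alpha')+\frac{K^{-l}-K^{-J}}{1-K^{-J}}\big(P_i-\mathrm{Ber}(\alpha')\big).$$
Its parameter lies in $[\alpha',\beta]$ and equals $\alpha'$ at $l=J$.

The bits that update the stake are therefore independent $\mathrm{Ber}(\alpha')$ variables under both $\mu$ and $\pi_\theta$. So the stake has the same law under both, and it obeys (9). At each step within a block, the current bit ($z$ or $x$) is independent of the stake, with parameter in $[\alpha,\beta]$ under either policy. Thus $w_h^{\pi_\theta}$ is at most $\kappa$ and varies by at most a factor $\kappa$. It follows that $w\equiv\kappa$ is $\kappa$-accurate.

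**Realizability.** Let $m_h$ be the number of settlements at steps $h$ or later. We claim that, up to and including the final step,
$$V_h^{\pi_\theta}=\frac14+\frac{m_h}{4m}+\frac{\theta\sigma\eta\,y}{4m}, \tag{12}$$
with $y$ replaced by $F(y,x)$ at balancing steps.

The formula holds at the final step. The opening, waiting and balancing steps preserve it. At a settlement, the expected reward plus the next value exceeds the right side of (12) by
$$\frac{\theta\sigma\eta\,\ell(y)}{4m}\,\mathbb E[G+(x-\beta)\mid z],$$
which is zero by (10). This proves the claim.

The values lie in $[0,1]$, do not depend on $z$, and depend on $(\theta,\sigma)$ only through $\theta\sigma$. So two critics suffice for $\Pi$. Also,
$$R^{\pi_\theta}=\frac12+\frac{\theta\sigma\eta y_0}{4m}=\frac12+\theta\sigma\varepsilon_0,$$
so the wrong policy loses $2\varepsilon_0$.

**Indistinguishability.** The law of the states and actions does not depend on $\sigma$. Call an episode *informative* if $y_m>0$, or if some block $i$ has $y_{i-1}>0$ and all its waiting actions equal to $+1$. This event is determined by the visible states and actions. By (9), its probability under $\mu$ is at most
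$$e^{(2t-1)m\Lambda}+\sum_{i=1}^me^{(2tm-i+1)\Lambda}K^{-j_i}\le(m+1)\,e^{-(1-2t)m\Lambda}. \tag{13}$$

Condition on the visible states and actions of an episode that is not informative. The hidden bits of different blocks remain independent. In a block with zero stake, the reward is a fair coin because $\ell(0)=0$. In any other block, $z$ was redrawn from $\mathrm{Ber}(\beta)$, and it affects the visible states only through the settlement bit $x$. The reward is then a fair coin by (11). The final reward is also a fair coin, because $y_m=0$. So the conditional law of the rewards does not depend on $\sigma$.

The erased data laws are therefore within $n$ times the bound in (13).

**The number of blocks.** The construction uses at most
$$2+m(J+2)+\frac{m(m+1)\Lambda}{2\ln K}\le\frac{\big((m+1)\Lambda+(J+2)\ln K\big)^2}{2\Lambda\ln K}$$
steps. Choose
$$m=\left\lfloor\frac{T-(J+2)\ln K}{\Lambda}\right\rfloor-1.$$
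Since $J\ln K\le\ln(\kappa K)$ and $\Lambda\le\ln\kappa$, we have $m\Lambda\ge T-3\ln(\kappa K)$. The hypothesis $n\ge1$ forces $T>3\ln(\kappa K)$, so $m\ge1$. The number of steps is at most $T^2/(2\Lambda\ln K)=H$, and in particular $m+1\le H$.

Finally,
$$n(m+1)\,e^{-(1-2t)m\Lambda}\le nH(\kappa K)^3e^{-(1-2t)T}\le\tfrac14.$$
Lemma 4 proves the theorem for trajectories.

### D.3 Transitions

The hypothesis $n\ge1$ now forces $H\Lambda>3\ln\kappa$, so $H>3$. Take $m=H-2$ and remove all waiting and balancing steps. Each settlement updates $y$ to $F(y,x)$ immediately and draws the next hidden bit $z'$.

Add a third action $0$. At every step, $\mu$ plays each of $\pm1$ with probability $1/(2\kappa)$ and otherwise plays $0$. The policy $\pi_\theta$ plays $\pm1$ with probabilities $(1\pm\theta)/2$, so $\pi_\theta\le2\kappa\mu\le K\mu$.

Under actions $\pm1$, a settlement draws $x$ as before and draws $z'\sim\mathrm{Ber}(\alpha)$ independently. Under action $0$, rewards are fair coins and $(x,z')$ has the law
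$$\frac{\mathrm{Ber}(\alpha')\otimes\mathrm{Ber}(\beta)-\kappa^{-1}\,\mathrm{Ber}(\beta)\otimes\mathrm{Ber}(\alpha)}{1-\kappa^{-1}}.$$
This is nonnegative, because the likelihood ratio of the second product law to the first is at most
$$\frac{\beta}{\alpha'}\cdot\frac{1-\alpha}{1-\beta}\le\kappa.$$
The opening step draws $z\sim\mathrm{Ber}(\alpha)$ under actions $\pm1$. Under action $0$ it draws $z$ from the second marginal of the displayed law.

By induction, given the earlier bits $x$, the pair $(x,z')$ has law $\mathrm{Ber}(\alpha')\otimes\mathrm{Ber}(\beta)$ under $\mu$ and law $\mathrm{Ber}(\alpha')\otimes\mathrm{Ber}(\alpha)$ under $\pi_\theta$. So the stake again has the same law under both policies and obeys (9). The ratio depends only on $z$, and $w\equiv\kappa$ is $\kappa$-accurate. Formula (12) and the returns are unchanged.

In a single logged settlement, $z\sim\mathrm{Ber}(\beta)$ independently of $y$ and of the action. By (11), the erased tuple has the same law under both signs. Only a final-step tuple with $y>0$ can depend on $\sigma$. The erased data laws are therefore within
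$$n\,e^{-(1-2t)(H-2)\Lambda}\le n\kappa^2e^{-(1-2t)T}\le\tfrac14.$$
Lemma 4 completes the proof. ∎
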